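\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\base}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\top}
\newcommand{\Loss}{\mathbf{Loss}}

\begin{document}

\title{\LARGE \bf Finite-time Distributed Detection Beyond the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how long the standard log-linear rule for distributed detection takes to identify the true state. Existing finite-time guarantees wait for the network to mix, and their transient grows with the inverse spectral gap. We prove that correct decisions can come much earlier, with no change to the rule. For fixed networks, we give an exponential error bound in which the gap does not appear. For random networks, we bound the expected number of wrong decisions through the square root of the effective resistance of the expected network. On connected graphs with $n$ agents, lazy Metropolis weights and sensors of fixed quality, we obtain matching lower bounds. In the worst case, an agent makes $\Theta(n)$ wrong decisions if the graph is \textit{fixed}, $\Theta(n^{3/2})$ if it is \textit{drawn independently} at each round from a fixed distribution, and $\Theta(n^2/\log n)$ if it \textit{switches arbitrarily}. The worst inverse gap is of order $n^2$ in all three cases. We also determine how the worst-case error of the beliefs depends on the learning rate.
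\end{abstract}

\section{Introduction}
In sensor, robot and social networks, the evidence needed for a decision is often held by a few members of the group, and the others must obtain it through their neighbors. The classical theory of distributed detection routes this evidence to a fusion center \cite{tenney,tsitsiklis}. Jadbabaie et al. \cite{jadbabaie} study a model without a center, where agents repeatedly combine private signals with the beliefs of their neighbors. A standard update in this model is the {\it log-linear} rule, in which agents average accumulated log-likelihoods \cite{sj,lalitha}.

The asymptotic behavior of this rule has been studied extensively. Lalitha et al. \cite{lalitha} characterize the decay of false beliefs in fixed networks. Bajovi\'c et al. \cite{bajovic12} and Bajovi\'c \cite{bajovic22} bound large deviation rates in random networks. Scala et al. \cite{scala} argue that the error probability is a more meaningful criterion than the decay rate of beliefs, and find its exact asymptotics for Gaussian signals. Carpentiero et al. \cite{carpentiero} find the exact asymptotics of the best decentralized strategy. These works fix the network and let time grow, so they do not say when an agent in a large network starts to be right.

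That question is the subject of {\it finite-time} analysis. Shahrampour, Rakhlin and Jadbabaie treat fixed networks in \cite{srjtac} and random networks in \cite{srj}, which is our starting point. Their bounds become informative after a time of order at least $(\log n)/(\gamma\mathcal{I})$. Here $n$ is the number of agents, $\gamma$ is the spectral gap, and $\mathcal{I}$ is the relative entropy of the signals averaged over agents. For Metropolis weights, $\gamma$ can be of order $n^{-2}$. If only a bounded number of agents are informative, then $\mathcal{I}$ is of order $1/n$, and the transient is $n^3\log n$. Nedi\'c, Olshevsky and Uribe \cite{nou} obtain the same transient for time-varying graphs. For fixed graphs, they save a factor of $n$ by adding a momentum term tuned to the network size. All of these proofs compare each agent with the network average, and so must wait for consensus.

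In this paper we show that a correct decision does not require consensus. A decision depends on the {\it sign} of a weighted sum of log-likelihood ratios. The weights may be exponentially small, provided that enough of them are comparable to the largest one. We analyze these weights before the network has mixed, and obtain bounds for general fixed and random networks. For connected Metropolis graphs, we find the exact order of the worst-case number of wrong decisions: $n$ for fixed graphs, $n^{3/2}$ for i.i.d. graphs, and $n^2/\log n$ for arbitrary sequences. In particular, on fixed graphs the unmodified rule has the best worst-case order in $n$ of {\it any} protocol. The spectral gap of the expected network cannot detect these differences. Indeed, a random network can be slower than its own expectation by a factor of $\sqrt n$.

Fast propagation can also be obtained by abandoning averaging, as in flooding or the min-rule of Mitra et al. \cite{mitra}. Our concern is the averaging rule itself. Related work on averaging includes Banerjee et al. \cite{banerjee}, who study a modified DeGroot rule with sparse one-time signals, and Vial and Subramanian \cite{vial}, who study stubborn agents at horizons shorter than the mixing time. Our two main estimates adapt ideas from the analysis of heat kernels. One is a discrete analog of the time-derivative bounds of Davies \cite{davies}. We prove it through the relative entropy of a conditioned walk, a device used for matrix powers by Sa\u{g}lam \cite{saglam}. The other uses the logarithmic potential of Nash \cite{nash} to bound products of random matrices from below. Unlike the two-sided Gaussian estimates for time-dependent graphs in \cite{dhz}, it needs no volume doubling or Poincar\'e inequality on balls.

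Section \ref{Problem} describes the model and the rule. Section \ref{Analysis} states and discusses the results, and Section \ref{Conclusion} concludes. The proofs are in the Appendix.

\section{The Problem Description and Algorithm}\label{Problem}
\subsection{Notation}
Vectors are columns and logarithms are natural. {\small
\begin{center}
\begin{tabular}{| c || l |}
\hline
$[n]$ & The integers $1,\ldots,n$ \\ \hline
$\base_k,\ \one$ & The $k$-th basis vector, the all-ones vector \\ \hline
$a_+$ & $\max\{a,0\}$ \\ \hline
$\|\cdot\|_{\text{TV}}$ & Total variation distance \\ \hline
$D_{KL}(\cdot\|\cdot)$ & Relative entropy \\ \hline
$\gamma(W)$ & One minus the second singular value of $W$ \\ \hline
$c,\ C$ & Universal positive constants, which may vary \\ \hline
$f\asymp g$ & $cg\le f\le Cg$ \\ \hline
\end{tabular}
\end{center}}

\subsection{Observation Model}
There are $n$ agents and $m$ states $\theta_1,\ldots,\theta_m$, of which $\theta_1$ is true. At round $t\ge1$, agent $i$ observes a signal $\xi_{i,t}$ with likelihood $\ell_i(\cdot|\theta_1)$. Signals are independent across agents and rounds. We write $\psi_{i,t}(k):=\log\ell_i(\xi_{i,t}|\theta_k)$.
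\begin{description}
\item[{\bf A1.}] For each agent $i$, the likelihoods $\ell_i(\cdot|\theta_k)$, $k\in[m]$, have a common support.
\end{description}
This is weaker than the boundedness assumed in \cite{srj}. We measure the information of agent $i$ against $\theta_k$ by the Bhattacharyya distance
\begin{align*}
\mathcal{B}_i(k):=-\log\Ex\sqrt{\ell_i(\xi_{i,1}|\theta_k)/\ell_i(\xi_{i,1}|\theta_1)}.
\end{align*}
It vanishes exactly when $\theta_k$ and $\theta_1$ are observationally equivalent for $i$. The agents in $A_k:=\{i:\mathcal{B}_i(k)>0\}$ are called {\it informative} against $\theta_k$.
\begin{description}
\item[{\bf A2.}] The true state is globally identifiable: $A_k\neq\emptyset$ for every $k\ge2$.
\end{description}
The quality of the sensors is summarized by
\begin{align*}
\kappa:=\min_{k\ge2}\ \min_{i\in A_k}\mathcal{B}_i(k)>0.
\end{align*}
If sensors come from a fixed finite list of types, $\kappa$ stays bounded away from zero as $n$ grows, even when a single agent is informative.

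\subsection{Network Model}
At round $t$, agent $u$ gives weight $[W(t)]_{uv}$ to agent $v$.
\begin{description}
\item[{\bf A3.}] The matrices $W(t)$ are independent of the signals. Each is symmetric and stochastic, with diagonal entries at least $1/2$.
\end{description}
Replacing a symmetric stochastic matrix by its average with the identity ensures the last condition. The network is {\it fixed} if $W(t)=W$ for all $t$. It is {\it random} if the $W(t)$ are i.i.d., and then $W$ denotes their mean. In both cases we assume that the positive entries of $W$ form a connected graph.

A {\it Metropolis matrix} is obtained from a connected graph on $[n]$ by giving each edge $\{u,v\}$ the weight $1/(2\max\{\deg u,\deg v\})$ and placing the remaining weight on the diagonal. It satisfies {\bf A3}. The degrees along a shortest path sum to at most $3n$, since no vertex is adjacent to more than three vertices of the path (see e.g. \cite{nonaka}). Hence, along a shortest path,
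\begin{align}\label{path}
\sum_{\{u,v\}\in\text{path}}1/W_{uv}\le12n.
\end{align}

\subsection{Beliefs vs. Decisions}
We study the rule of \cite{sj,srj}. Starting from $\phi_{i,0}=0$, agent $i$ computes
\begin{align}\label{rule}
\phi_{i,t}&=\sum_{j=1}^n[W(t)]_{ij}\phi_{j,t-1}+\psi_{i,t},\notag\\
\mu_{i,t}(k)&=\frac{\exp\{\eta\phi_{i,t}(k)\}}{\sum_{z=1}^m\exp\{\eta\phi_{i,t}(z)\}},
\end{align}
where $\eta\in[1,\infty]$ is the {\it learning rate}. For $\eta=\infty$, the belief $\mu_{i,t}$ is uniform on the maximizers of $\phi_{i,t}$. We measure the length of the transient by
\begin{align*}
\Loss_i:=\sum_{t=1}^\infty\Ex\|\mu_{i,t}-\base_1\|_{\text{TV}},
\end{align*}
where the expectation covers both signals and network.

The {\it decision} of an agent is the state with the largest belief, with ties broken uniformly. It does not depend on $\eta$. Thus $\Loss_i$ at $\eta=\infty$ is the expected total number of wrong decisions of agent $i$, whichever learning rate the agent uses.

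\section{Finite-time Analysis}\label{Analysis}
We give upper bounds for fixed and for random networks, and then determine the worst case over Metropolis networks.

\subsection{Fixed Network Topology}
Give each edge $\{u,v\}$ the length $\log(1/W_{uv})$. Let $D_i$ be the largest, over $k\ge2$, of the distance from agent $i$ to the set $A_k$.
\begin{theorem}\label{fixed}
Let the beliefs follow \eqref{rule} on a fixed network, under {\bf A1}--{\bf A3}. If $\eta\ge e^{D_i}$, then for every $t>2D_i$,
\begin{align*}
\Ex\|\mu_{i,t}-\base_1\|_{\text{TV}}\le(m-1)\exp\left\{-\frac{\kappa t}{128(n+D_i)}\right\}.
\end{align*}
For every $\eta$, the same bound holds for the probability that the decision of agent $i$ at round $t$ is wrong.
\end{theorem}

A bottleneck enters only through the logarithm of its weight. Every cut contains an edge of weight at least $\gamma(W)/n$, so $D_i\le n\log(n/\gamma(W))$. The time to a correct decision is therefore at most {\it logarithmic} in the inverse gap.

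For Metropolis weights, \eqref{path} and $\log x\le x/e$ give $D_i\le5n$. On every connected graph, each agent is then right with probability $1-\delta$ after $O(n+(n/\kappa)\log(m/\delta))$ rounds. No protocol improves the order in $n$, since a signal needs $n-1$ rounds to cross a path. With a bounded number of informative agents, the earlier guarantees were of order $n^3\log n$ for this rule \cite{srjtac} and $n^2\log n$ for the accelerated rule \cite{nou}. The spectral bounds remain better on well-connected graphs with many informative agents. The results of \cite{nou} also allow misspecified likelihoods, which ours do not.

\subsection{Switching Network Topology}
Consider a random matrix $V$ as in {\bf A3}, and regard the entries of $\Ex V$ as electrical conductances. We call $V$ {\it $(R,p)$-connected} if the effective resistance between any two agents is at most $R$, and $V_{uv}\le\Ex V_{uv}/p$ almost surely for $u\ne v$. When each link is either absent or present with a fixed weight, $p$ is the smallest probability that a link is present. Every random network is $(R,p)$-connected with $R\le2/\gamma(W)$ and some $p>0$.

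The following estimate says how quickly each agent gains {\it some} influence over all the others.
\begin{proposition}\label{spread}
Let $V_1,V_2,\ldots$ be independent and $(R,p)$-connected. For $b\ge2$, let
\begin{align*}
T=T(b):=\left\lceil\frac{16n}{p}+\frac{128nR}{b}\right\rceil.
\end{align*}
Then, for every probability vector $x$,
\begin{align}\label{spreadeq}
\Prob\left(\min_u\,(V_T\cdots V_1x)(u)\ge\frac{e^{-b}}{n}\right)\ge\frac12.
\end{align}
\end{proposition}
By \eqref{path}, a deterministic Metropolis matrix is $(12n,1)$-connected. For deterministic matrices the probability in \eqref{spreadeq} must be one. So {\it every} product of at least $16n+1536n^2/b$ Metropolis matrices has all entries at least $e^{-b}/n$.

\begin{theorem}\label{random}
Let the beliefs follow \eqref{rule} on an $(R,p)$-connected random network, under {\bf A1}--{\bf A3}. For every agent $i$ and every $b\ge2$,
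\begin{align}\label{randomeq}
\Loss_i\le(m-1)\left(2T(b)+\frac{6bn}{\kappa}+\frac{ne^b}{\kappa\eta}\right).
\end{align}
In particular, taking $b=2+\sqrt{\kappa R}$ and $\eta=\infty$, the expected number of wrong decisions is at most
\begin{align*}
Cmn\left(\frac1p+\frac1\kappa+\sqrt{\frac R\kappa}\right).
\end{align*}
\end{theorem}
For given $p$, the dependence on the gap is thus at most $1/\sqrt{\gamma(W)}$, the scaling usually associated with momentum methods.\footnote{We do not use the high-probability bound of \cite[Proposition 2]{srj}. Its proof centers a conditional concentration inequality at the unconditional mean, and the bound can fail for exponentially small $\delta$. For example, an uninformative agent whose only link is present with a small probability $\rho$ keeps a uniform belief for $t$ rounds with probability at least $(1-\rho)^t$.}

We give two examples with $m$ and $\kappa$ fixed. Suppose each link of a Metropolis matrix works with probability at least $p$, with arbitrary dependence among links in a round, and failed links return their weight to the diagonal. Then $R\le12n/p$, and an agent makes $O(n/p+n^{3/2}/\sqrt p)$ wrong decisions.

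In {\it gossip} \cite{boyd}, one uniformly chosen agent per round averages with a uniformly chosen neighbor. On a graph of bounded degree, $1/p=O(n)$ and $R=O(n^2)$, so an agent makes $O(n^2)$ wrong decisions. On a path, a message needs order $n^2$ rounds to travel between the ends, while $1/\gamma(W)\asymp n^3$. The rule again has the best worst-case order of any protocol that uses these links.

\subsection{Worst-case Network Topology}
We now let every $W(t)$ be a Metropolis matrix, so that the graph is connected at every round. Take the supremum of $\Loss_i$ over agents, over signal structures with $m=2$ and a given $\kappa$, and over networks of one of three kinds: fixed, random, or an arbitrary deterministic sequence. Denote the results by $\mathcal{L}_{\rm fix}$, $\mathcal{L}_{\rm iid}$ and $\mathcal{L}_{\rm arb}$. Our main result gives their order.
\begin{theorem}\label{main}
There are universal constants $n_0$ and $\kappa_0>0$ such that, for $n\ge n_0$, $n^{-1/2}\le\kappa\le\kappa_0$ and $\eta\in[1,\infty]$,
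\begin{align*}
\mathcal{L}_{\rm fix}&\asymp\frac n\kappa+\frac{n^2}{\log(n\eta)},\\
\mathcal{L}_{\rm iid}&\asymp\frac{n^{3/2}}{\sqrt\kappa}+\frac{n^2}{\log(n\eta)},\\
\mathcal{L}_{\rm arb}&\asymp\frac{n^2}{\log n}.
\end{align*}
The upper bounds hold for any $m$ with an extra factor $m-1$. The lower bounds hold with one informative agent and binary signals.
\end{theorem}

Setting $\eta=\infty$ gives the three orders stated in the Introduction. They arise as follows. After $t$ rounds, the weight of a remote informative agent can still double about $n^2/t$ times. In a fixed network it grows smoothly, so many signals carry comparable weight. In a random network it can grow in jumps, and each jump can take $n/\kappa$ rounds to average out. Balancing $t$ against $(n^2/t)(n/\kappa)$ gives $n^{3/2}/\sqrt\kappa$. In an arbitrary sequence, one early signal can be delivered to a remote agent and dominate its decision for $n^2/\log n$ rounds.

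The random network in our lower bound switches between just two graphs. Its mean $W$ has $D_i=O(n)$, so by Theorem \ref{fixed} the fixed network $W$ causes only $O(n/\kappa)$ wrong decisions. Hence the expected network does not determine the order of the loss.

The term $n^2/\log(n\eta)$ is the time during which beliefs remain close to uniform. At the customary value $\eta=1$, it dominates and all three losses are of order $n^2/\log n$. Beliefs catch up with decisions only when $\log\eta$ is of order $n\kappa$ in fixed networks, or $\sqrt{n\kappa}$ in random ones.

Finally, the early decisions rest on small margins, and it matters that $\kappa$ is the smallest {\it positive} distance. In the Appendix we show that adding one barely informative agent to a fixed path raises the number of wrong decisions to at least $cn^2/\log n$.

\section{Conclusion}\label{Conclusion}
We analyzed log-linear distributed detection before the network has mixed. The transient of the decisions depends at most logarithmically on the inverse gap in fixed networks, and at most on its square root in random networks with reliable links. On Metropolis networks, fixed, random and arbitrary switching lead to three different worst-case orders, which we determined together with their dependence on sensor quality and learning rate. We do not know whether the term $n/p$ in Theorem \ref{random} can be reduced when some links are rarely active. It also remains open to bound the time of the last wrong decision in random networks as sharply as the number of wrong decisions.

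\section*{Appendix: Omitted Proofs}
Fix an agent $i$, a false state $\theta_k$ and a round $t$. Let $x_0:=\base_i$ and $x_s:=W(t-s+1)x_{s-1}$ for $1\le s<t$. Unrolling \eqref{rule} and using symmetry, $Z:=\phi_{i,t}(1)-\phi_{i,t}(k)$ equals
\begin{align*}
Z=\sum_{s=0}^{t-1}\sum_{j\in A_k}x_s(j)\big(\psi_{j,t-s}(1)-\psi_{j,t-s}(k)\big).
\end{align*}
The total weight and the largest weight in this sum are
\begin{align*}
S_t:=\sum_{s<t}\sum_{j\in A_k}x_s(j),\qquad M_t:=\max_{s<t,\,j\in A_k}x_s(j).
\end{align*}
Since $\|\mu_{i,t}-\base_1\|_{\text{TV}}=\sum_{k\ge2}\mu_{i,t}(k)$, we may treat each $k$ separately.

\begin{lemma}\label{weights}
With the convention $0/0=0$,
\begin{align*}
\Ex[\mu_{i,t}(k)\mid\text{network}]\le\exp\left\{-\frac{\kappa S_t}{\max\{M_t,1/\eta\}}\right\}.
\end{align*}
\end{lemma}
\noindent\textbf{\emph{Proof}}. We may assume $M_t>0$. Let $\lambda=1/\max\{M_t,1/\eta\}$. Since $\lambda\le\eta$, we have $\mu_{i,t}(k)\le e^{-\lambda Z/2}$. Each $\lambda x_s(j)$ with $j\in A_k$ lies in $[0,1]$. By independence and Jensen's inequality, the conditional mean of $e^{-\lambda Z/2}$ is at most $\prod_{s,j}e^{-\lambda x_s(j)\mathcal{B}_j(k)}\le e^{-\lambda\kappa S_t}$.\hfill$\blacksquare$

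\begin{lemma}\label{smooth}
Let $W$ be a deterministic matrix as in {\bf A3}, and let $z_s=[W^s]_{ij}$. If $s\ge1$ and $z_s>0$, then
\begin{align*}
z_s-z_{s-1}\le\frac8s\,z_s\log\frac1{z_s}.
\end{align*}
\end{lemma}
\noindent\textbf{\emph{Proof}}. Fix $r\in[s]$, and in this proof put $x=W^{r-1}\base_i$ and $y=W^{s-r}\base_j$. Then $z_s=x^\tr Wy$ and $z_{s-1}=x^\tr y$, so
\begin{align*}
z_s-z_{s-1}&=\frac12\sum_{u,v}W_{uv}(x_u-x_v)(y_v-y_u)\\
&\le\sum_{u,v}W_{uv}(x_u-x_v)_+(y_v-y_u)_+.
\end{align*}
For $a,a'\in[0,1]$ we have $(1-a)(1-a')\le2(1-\sqrt a)^2+2(1-\sqrt{a'})^2$. Applying this to each nonzero term with $a=y_u/y_v$ and $a'=x_v/x_u$ gives
\begin{align}\label{JJ}
z_s-z_{s-1}\le2J_r+2J_r',
\end{align}
where
\begin{align*}
J_r&:=\sum_{u,v}x_uW_{uv}(\sqrt{y_v}-\sqrt{y_u})^2,\\
J'_r&:=\sum_{u,v}y_vW_{vu}(\sqrt{x_u}-\sqrt{x_v})^2.
\end{align*}

Run the chain $W$ from $i$, conditioned to be at $j$ at time $s$. Put $\bar y=Wy$. The conditioned chain is at $u$ at time $r-1$ with probability $x_u\bar y_u/z_s$, and its next step has law $P_u(v)=W_{uv}y_v/\bar y_u$. Vertices with $\bar y_u=0$ contribute nothing to $J_r$. For the others, $1-W_{uu}\le W_{uu}$ gives
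\begin{align*}
\sum_vW_{uv}(\sqrt{y_v}-\sqrt{y_u})^2&\le2\sum_vW_{uv}(\sqrt{y_v}-\sqrt{\bar y_u})^2\\
&\le2\bar y_uD_{KL}(P_u\|W_{u\cdot}).
\end{align*}
The last step uses $\sum_v(\sqrt{P(v)}-\sqrt{P'(v)})^2\le D_{KL}(P\|P')$.

The relative entropy of the conditioned path with respect to the unconditioned path is $\log(1/z_s)$. The chain rule therefore yields $\sum_rJ_r\le2z_s\log(1/z_s)$. Exchanging $i$ and $j$ gives the same bound for $\sum_rJ'_r$. Now sum \eqref{JJ} over $r\in[s]$.\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{fixed}}}. Every edge has length at least $\log2$, so a shortest path from $i$ to $A_k$ has at most $2D_i<t$ edges. Hence $M:=M_t\ge e^{-D_i}\ge1/\eta$. By Lemma \ref{weights}, it suffices to show
\begin{align}\label{ratio}
\frac{S_t}{M_t}\ge\frac{t}{128(n+D_i)}\qquad(t>2D_i).
\end{align}
Choose $j\in A_k$ and $s^*<t$ with $x_{s^*}(j)=M$, and let $z_s=x_s(j)=[W^s]_{ij}$.

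Suppose $s^*\le t/2$. The matrix $W$ is positive semidefinite and fixes $\one$, so $[W^r]_{jj}\ge1/n$ for all $r$. Thus $z_{s^*+r}\ge M/n$, and $S_t\ge Mt/(2n)$.

Suppose $s^*>t/2$. The function $z\log(e/z)$ increases on $(0,1]$. For $t/4\le s<t$, Lemma \ref{smooth} gives
\begin{align*}
z_s-z_{s-1}\le\frac{32}{t}M\log\frac eM\le\frac{32M(1+D_i)}{t}.
\end{align*}
So $z_{s^*-r}\ge M/2$ for all integers $0\le r\le t/(64(1+D_i))$, and $S_t\ge Mt/(128(1+D_i))$. In both cases \eqref{ratio} holds. The claim about decisions is the case $\eta=\infty$.\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Proposition \ref{spread}}}. For a positive probability vector $y$, define
\begin{align*}
H(y):=-\sum_u\log(ny_u),\quad\Lambda(y):=-\log(n\min_uy_u).
\end{align*}
Then $0\le H\le n\Lambda$, and multiplying $y$ by a matrix as in {\bf A3} cannot increase $\Lambda$. We claim that, for $(R,p)$-connected $V$ and $0<\alpha\le p/2$,
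\begin{align}\label{drift}
H(y)-\Ex H(Vy)\ge\alpha\Lambda(y)-2\alpha^2R.
\end{align}

Let $\bar V=\Ex V$. If $y$ is constant there is nothing to prove. Otherwise, send a unit electrical current through $\bar V$ from a minimizer of $y$ to a maximizer. Let $f_{uv}\ge0$ be the positive part of the current from $u$ to $v$. The current is acyclic and its energy is the effective resistance \cite[Ch.~9]{lp}. Therefore
\begin{gather*}
\sum_vf_{uv}\le1,\qquad\sum_{u,v}f_{uv}^2/\bar V_{uv}\le R,\\
\sum_{u,v}f_{uv}\log\frac{y_v}{y_u}=\log\frac{\max y}{\min y}\ge\Lambda(y).
\end{gather*}
Here and below, terms with a zero denominator are omitted.

Put $F_{uv}=\alpha f_{uv}V_{uv}/\bar V_{uv}$, so that $\sum_vF_{uv}\le\alpha/p\le V_{uu}$. Form a probability vector $P_u$ from row $u$ of $V$ by moving mass $F_{uv}$ from $u$ to each $v\ne u$. Bounding relative entropy by the $\chi^2$ divergence,
\begin{align*}
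D_{KL}(P_u\|V_{u\cdot})\le\sum_{v\ne u}\frac{F_{uv}^2}{V_{uv}}+\frac{(\sum_vF_{uv})^2}{V_{uu}}\le2\sum_{v\ne u}\frac{F_{uv}^2}{V_{uv}},
\end{align*}
where we used Cauchy--Schwarz and $1-V_{uu}\le V_{uu}$. By Jensen's inequality,
\begin{align*}
\log\frac{(Vy)_u}{y_u}\ge\sum_vP_u(v)\log\frac{y_v}{y_u}-D_{KL}(P_u\|V_{u\cdot}).
\end{align*}
We sum over $u$. Since $\sum_{u,v}V_{uv}\log(y_v/y_u)=0$ by symmetry,
\begin{align*}
H(y)-H(Vy)\ge\sum_{u\ne v}\left(F_{uv}\log\frac{y_v}{y_u}-\frac{2F_{uv}^2}{V_{uv}}\right).
\end{align*}
The right side is linear in $V$. Taking expectations proves \eqref{drift}.

Now let $y^{0}=(1-e^{-b})x+e^{-b}\one/n$ and $y^{s}=V_sy^{s-1}$, so that $H(y^0)\le nb$. Take $\alpha=\min\{p/2,b/(16R)\}$, for which $\alpha T\ge8n$. Summing \eqref{drift} over $T$ steps and using the monotonicity of $\Lambda$,
\begin{align*}
\Ex\Lambda(y^T)\le\frac{nb}{\alpha T}+2\alpha R\le\frac b4.
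\end{align*}
By Markov's inequality, $\Lambda(y^T)\le b/2$ with probability at least $1/2$. On this event every entry of $V_T\cdots V_1x$ is at least $(e^{-b/2}-e^{-b})/n\ge e^{-b}/n$.\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{random}}}. Let $V_1,V_2,\ldots$ be independent copies of $W(1)$. For each $t$, the weights $(x_s)_{s<t}$ have the law of the first $t$ terms of the single process
\begin{align}\label{forward}
x_0=\base_i,\qquad x_s=V_sx_{s-1}.
\end{align}
We may therefore sum the bound of Lemma \ref{weights} over $t$ along this process, and then take expectations. Let $K=\lceil b/\log2\rceil$ and $h=\max\{2^{-K},1/\eta\}$.

{\it Rounds with $M_t<h$.} Let $\sigma$ be the first $s$ with $\min_ux_s(u)\ge e^{-b}/n$. Applying \eqref{spreadeq} to consecutive blocks gives $\Ex\sigma\le2T$. The minimum entry never decreases, so $S_t\ge(t-\sigma)_+e^{-b}/n$. These rounds contribute at most
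\begin{align}\label{low}
\Ex\sum_{t\ge1}\exp\left\{-\frac{\kappa(t-\sigma)_+}{nhe^b}\right\}\le2T+\frac n\kappa+\frac{ne^b}{\kappa\eta}.
\end{align}

{\it Rounds with $M_t\ge h$.} For an agent $j$, let $g_j(s)=\sum_{r<s}[V_r\cdots V_1]_{jj}$. We first show that
\begin{align}\label{kac}
\sum_{s\ge1}\Ex e^{-\kappa g_j(s)/2}\le\frac{2n}{\kappa}.
\end{align}
Start a walk at $j$ and let its $r$-th step follow $V_r$. Given the matrices, $g_j(s)$ is the expected number of its visits to $j$ before time $s$. By Jensen's inequality, replacing $g_j(s)$ by the actual number of visits can only increase the left side of \eqref{kac}. Averaged over the matrices, the walk is the Markov chain $W$. Its stationary law is uniform, so its mean return time to $j$ is $n$ by Kac's formula \cite{lp}. For each $q\ge1$, the number of visits thus equals $q$ for an expected $n$ values of $s$. The sum is at most $n\sum_{q\ge1}e^{-\kappa q/2}\le2n/\kappa$.

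If $M_t\ge h$, then $2^{-l}\le M_t<2^{1-l}$ for some $l\in\{0,\ldots,K\}$. Let $\tau_l$ be the first $s$ at which some $j\in A_k$ has $x_s(j)\ge2^{-l}$, and let $j$ be the smallest such agent. Then $\tau_l<t$ and
\begin{align*}
\frac{S_t}{M_t}\ge\frac12\sum_{r<t-\tau_l}[V_{\tau_l+r}\cdots V_{\tau_l+1}]_{jj}.
\end{align*}
Since $\tau_l$ is a stopping time, on $\{\tau_l<\infty\}$ the later matrices are i.i.d. and independent of the past. By \eqref{kac}, the rounds belonging to a given $l$ contribute at most $2n/\kappa$. Adding \eqref{low} and using $2(K+1)+1\le6b$ proves \eqref{randomeq}.\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{main}, upper bounds}}. For every sequence of Metropolis matrices, the event in \eqref{spreadeq} holds with $T(b)\le C(n+n^2/b)$. Hence $S_t\ge(t-T(b))_+e^{-b}/n$. For finite $\eta$, put $b_0=\frac14\log(n\eta)$. Since $\kappa\ge n^{-1/2}$,
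\begin{align}\label{bzero}
\frac{ne^{b_0}}{\kappa\eta}\le n^2e^{-b_0}\le\frac{n^2}{b_0},
\end{align}
and consequently
\begin{align}\label{margin}
\sum_{t\ge1}e^{-\kappa\eta S_t}\le T(b_0)+\frac{n^2}{b_0}\le Cn+\frac{Cn^2}{\log(n\eta)}.
\end{align}

For arbitrary sequences, the bound of Lemma \ref{weights} is at most $e^{-\kappa S_t}$, and we apply \eqref{margin} with $\eta=1$.

For fixed networks and $t>2D_i$, that bound is at most $e^{-\kappa S_t/M_t}+e^{-\kappa\eta S_t}$, where the second term vanishes if $\eta=\infty$. We apply \eqref{ratio} with $D_i\le5n$, together with \eqref{margin}.

For random networks, the proof of Theorem \ref{random} used $(R,p)$-connectivity only through \eqref{spreadeq}. So \eqref{randomeq} holds with the present $T(b)$. Take $b=\min\{b_0,\sqrt{n\kappa}\}$ and use \eqref{bzero}, with $b=\sqrt{n\kappa}$ if $\eta=\infty$.\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{main}, lower bounds}}. Let $m=2$, and let $j$ be the only informative agent. Its signals take values $\pm1$, with mean $\varepsilon$ under $\theta_1$ and $-\varepsilon$ under $\theta_2$. We choose $\varepsilon^2=1-e^{-2\kappa}\le2\kappa\le1/4$, which gives $\mathcal{B}_j(2)=\kappa$. Then
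\begin{align*}
Z=\beta\sum_{s<t}x_s(j)\xi_{j,t-s},\qquad\beta=\log\frac{1+\varepsilon}{1-\varepsilon}\in[2\varepsilon,2].
\end{align*}

{\it Step 1: a criterion for error.} Condition on the network. Let $Q_t=\sum_{s<t}x_s(j)^2$ and $Y=Z/\beta-\varepsilon S_t$. We have $\Ex Y=0$, $\frac34Q_t\le\Ex Y^2\le Q_t$ and $\Ex Y^4\le CQ_t^2$. H\"older's inequality gives $\Ex(-Y)_+=\frac12\Ex|Y|\ge c\sqrt{Q_t}$. By the Paley--Zygmund inequality,
\begin{align}\label{pz}
\Prob\big(Y\le-c_0\sqrt{Q_t}\big)\ge c_0
\end{align}
for a universal $c_0>0$. Since $\mu_{i,t}(2)\ge1/2$ when $Z\le0$, for every $\eta$ we obtain
\begin{align}\label{crit}
2\kappa S_t^2\le c_0^2Q_t\ \Longrightarrow\ \Ex[\mu_{i,t}(2)\mid\text{network}]\ge\frac{c_0}2.
\end{align}

{\it Step 2: the path.} Let $Y_s$ be the sum of $2s$ independent uniform $\pm\frac12$ variables. The Metropolis walk on a path $0,1,2,\ldots$ started at $0$ can be realized as $\max\{Y_s,-1-Y_s\}$ until it reaches the far end. Let $W$ be the Metropolis matrix of an $n$-vertex path with ends $i$ and $j$. By Hoeffding's maximal inequality,
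\begin{align}\label{tail}
\sum_{s<t}[W^s]_{ij}\le2te^{-(n-1)^2/t}.
\end{align}
For $t\le(n-1)^2/(6\log(n\eta))$, the right side is at most $(n\eta)^{-3}$. Then $\eta|Z|\le1$ and $\mu_{i,t}(2)\ge1/(1+e)$. This gives the term $n^2/\log(n\eta)$ for fixed networks, and so for random networks. (When this term is bounded, the other term absorbs it.)

{\it Step 3: arbitrary sequences.} Use the same path at all rounds except round $2$, where we use a path in which $i$ and $j$ are adjacent. For $2\le t\le(n-1)^2/(6\log n)$, the first signal has weight $x_{t-1}(j)\ge\frac14[W^{t-2}]_{ii}\ge1/(4n)$. By \eqref{tail}, the other weights sum to at most $n^{-3}$. Thus $S_t^2\le4Q_t$, and \eqref{crit} gives $\mathcal{L}_{\rm arb}\ge cn^2/\log n$ if $\kappa_0$ is small.

{\it Step 4: fixed networks.} Let $1\le N\le\sqrt n$ be an integer. Take a binary tree whose levels are full except possibly the last, and attach $N$ extra leaves to its root. Let $j$ be one of these leaves. Call the resulting tree $\mathcal{T}$, and suppose it has $n'\in[n/3,n]$ vertices. Let $W$ be any matrix on $[n]$ as in {\bf A3} with weights at least $1/(4N+8)$ on the edges of $\mathcal{T}$ at the root, and at least $1/6$ on its other edges. We claim that, for $s\ge1$,
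\begin{align}\label{green}
\sum_{r<s}[W^r]_{jj}\le C\left(N+\frac sn\right).
\end{align}

Let $q_e$ be the fraction of the vertices of $\mathcal{T}$ that the edge $e$ separates from $j$. The binary tree has at most $2^l$ edges at depth $l$, each with $q_e\le2^{1-l}$. The extra leaves other than $j$ have $q_e=1/n'$. Hence $\sum_eq_e^2/W_e\le CN$. For any vector $f$, the difference between $f(j)$ and the mean of $f$ on $\mathcal{T}$ is the sum over $e$ of $q_e$ times the increment of $f$ along $e$ toward $j$. By Cauchy--Schwarz,
\begin{align*}
f(j)^2&\le CNf^\tr(I-W)f+2f^\tr f/n'\\
&\le C(N+s/n)\,f^\tr(s^{-1}I+I-W)f.
\end{align*}
Thus $[(s^{-1}I+I-W)^{-1}]_{jj}\le C(N+s/n)$. Every eigenvalue $\lambda$ of $W$ lies in $[0,1]$ and satisfies $\sum_{r<s}\lambda^r\le2/(s^{-1}+1-\lambda)$. This proves \eqref{green}.

Now let the network be $\mathcal{T}$ with $n'=n$, and let $i=j$. For $N\le t\le nN$, \eqref{green} gives $S_t\le CN$. Also $x_s(j)\ge(1-\frac1{2N+4})^s\ge\frac12$ for $s<N$, so $Q_t\ge N/4$. Hence $S_t^2\le CNQ_t$. Choose $N=\lfloor c_1/\kappa\rfloor$ with a small constant $c_1\le1$, and let $\kappa_0\le c_1$. Then \eqref{crit} applies, and $\mathcal{L}_{\rm fix}\ge cn/\kappa$.

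{\it Step 5: random networks.} Let $1\le N\le\sqrt n$, $d=\lfloor n/4\rfloor$ and $w=nN$. The graph $G^0$ consists of a path $0,1,\ldots,2d$ with $i=0$, the tree $\mathcal{T}$ on the remaining vertices, and an edge from $2d$ to a deepest leaf of the binary tree. The graph $G^1$ adds an edge from $j$ to each vertex of $U=\{d+1,\ldots,2d\}$. Each new edge has weight $1/(2d+2)$. At each round we use $G^1$ with probability $1/w$, and $G^0$ otherwise. The mean matrix $W$ satisfies the hypotheses of \eqref{green}.

Fix $t$ with $\frac12d\sqrt w\le t\le d\sqrt w$. Uniformly in $N$ and $t$, as $n\to\infty$ we have
\begin{align*}
w=o(t),\qquad d^4=o(t^3),\qquad d^2/t\ge cn^{1/4}.
\end{align*}
We use the representation \eqref{forward}, so that $x_s$ is the conditional law of a walk $X_s$ started at $0$. Let $F(s)$ be the probability that the walk reaches $d$ by time $s$. It does not depend on the matrices, because rows $0,\ldots,d-1$ agree in the two graphs. By the reflection principle, $\Prob(Y_s\ge d)\le F(s)\le4\Prob(Y_s\ge d)$.

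Cram\'er's theorem for the symmetric binomial law \cite[Sec.~XVI.7]{feller} states that $\Prob(Y_s\ge d)$ is asymptotic to the standard normal tail at $d\sqrt{2/s}$ when $d^4/s^3\to0$. So $F(s)\asymp(\sqrt t/d)e^{-d^2/s}$ for $t/2\le s\le t$. Since $w/4\le t^2/d^2\le w$ and $F$ is nondecreasing,
\begin{align}
F(t-3w)&\ge cF(t),\label{F1}\\
F(t-r)&\le Ce^{-r/(3w)}F(t)\qquad(0\le r\le t).\label{F2}
\end{align}

Let $\mathcal{E}$ be the event that the walk reaches $2d$ by time $t$ without having visited $j$. On $\mathcal{E}$, the walk reaches $d$ and later travels from $d+1$ to $2d$ inside $U$. In both graphs, left and right steps are equally likely at $d+1,\ldots,2d-1$. Azuma's inequality and a union bound over the start of this trip give, for every realization of the network,
\begin{align}\label{backbone}
\Prob(\mathcal{E}\mid\text{network})\le F(t)\,te^{-(d-1)^2/(2t)}\le n^{-5}F(t).
\end{align}

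We first bound $S_t$ from above. Averaged over the network, $X$ is the chain $W$, and $\Ex S_t$ is its expected number of visits to $j$ before time $t$. Outside $\mathcal{E}$, the first visit is a jump from $U$. This happens at time $t-r$ with probability at most $F(t-r)/(w(2d+2))$. By \eqref{green}, \eqref{F2} and \eqref{backbone},
\begin{align}\label{ES}
\Ex S_t&\le\frac{tF(t)}{n^5}+\frac{CF(t)}{wn}\sum_{r\ge1}e^{-r/(3w)}\left(N+\frac rn\right)\notag\\
&\le CNF(t)/n.
\end{align}

We next bound $Q_t$ from below. By \eqref{F1} and \eqref{F2}, there is a universal integer $L\ge4$ with $F(t-Lw)\le\frac12F(t-3w)$. Let $\mathcal{G}$ be the event that exactly one step in $(t-Lw,t)$ uses $G^1$, and that this step $s_0$ lies in $[t-2w,t-w)$. Then $\Prob(\mathcal{G})\ge(1-1/w)^{Lw}\ge e^{-2L}$.

On $\mathcal{G}$, a walk that first reaches $d$ during $(t-Lw,s_0-2]$ follows $G^0$ until time $s_0-1$. Couple its subsequent motion with a copy of $(Y_r)$ as in Step 2, and note that $\Prob(Y_r\ge1)\ge1/4$ for $r\ge1$. If this copy is positive at time $s_0-1$, then the walk is in $U$ or $\mathcal{E}$ has occurred. Therefore
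\begin{align*}
\sum_{u\in U}x_{s_0-1}(u)&\ge\frac{F(s_0-2)-F(t-Lw)}4-\frac{F(t)}{n^5}\\
&\ge cF(t).
\end{align*}
The step $s_0$ then gives $x_{s_0}(j)\ge cF(t)/n$. As in Step 4, agent $j$ retains at least half of this weight for the next $N-1$ steps. So $Q_t\ge cN(F(t)/n)^2$ on $\mathcal{G}$.

By Markov's inequality, $S_t\le2e^{2L}\Ex S_t$ except with probability $e^{-2L}/2$. In view of \eqref{ES}, we have $S_t^2\le CNQ_t$ with probability at least $e^{-2L}/2$. Taking $N=\lfloor c_1/\kappa\rfloor$ with $c_1$ small, \eqref{crit} gives $\Ex\mu_{i,t}(2)\ge c$. Summing over the range of $t$ yields $\mathcal{L}_{\rm iid}\ge cd\sqrt w\ge cn^{3/2}/\sqrt\kappa$.\hfill$\blacksquare$

\medskip
\noindent\textbf{\emph{The effect of a barely informative agent}}. On the path of Step 2, give agent $i$ binary signals with mean $\pm n^{-2}$, and let $t\le(n-1)^2/(6\log n)$. Let $S'$ and $Q'\ge1$ be the sum and the sum of squares of the weights on its own signals. Then $S'\le n\sqrt{Q'}$. By \eqref{pz}, these signals contribute at most $-cn^{-2}$ to $Z$ with probability at least $c_0$. By \eqref{tail}, agent $j$ contributes at most $2n^{-3}$. For large $n$, agent $i$ is therefore wrong with probability at least $c_0$ at each of these rounds.

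\end{document}
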